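# INAPPROXIMABILITY OF THE GITTINS INDEX FOR COMPOUND POISSON REWARDS WITH GAMMA MIXTURE PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how closely the Gittins index can be approximated when rewards are compound Poisson, the jump rates have a finite mixture of conjugate gamma priors, and all data, including the discount factor $\gamma$, are written in binary. If the number of jump sizes is part of the input, it is PSPACE-hard to approximate the index within a factor $2^{s^\alpha}$, where $s$ is the input length and $\alpha>0$ is a constant. In discrete time, the prior mean approximates the index within a factor $H=1/(1-\gamma)$, and we show that achieving $H^{1-\delta}$ is NP-hard for every $0<\delta<1$. Both hardness results also hold for the continuous-time Lévy interpolation. When jump counts are observed in each period, we give complementary upper bounds, including a fully polynomial approximation scheme for a single jump size.

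## 1 INTRODUCTION

In the Bayesian multi-armed bandit problem, a decision-maker repeatedly chooses among alternatives with unknown reward distributions, and each choice yields both income and information. With independent alternatives and geometric discounting, it is optimal to choose the alternative with the largest Gittins index (Gittins et al. 2011). The index solves a stopping problem for one alternative, so the practical value of this theorem depends on how well that problem can be solved.

For a Markov chain with explicitly listed states, a cubic number of arithmetic operations suffices (Niño-Mora 2007). Learning problems have infinitely many states, and their indices must be approximated. Accurate approximations are known for Gaussian rewards (Chang and Lai 1987; Brezzi and Lai 2002; Yao 2006; Russo 2021). Applications in assortment planning and pricing, however, call for Poisson demands (Caro and Gallien 2007; Farias and Van Roy 2010). Ding and Ryzhov (2013, 2016) proposed to interpolate non-Gaussian rewards by conditional Lévy processes. They characterized the continuous-time index through a free-boundary problem, with the goal of obtaining tractable approximations. Simulation methods for general stopping problems and indices are also available (Chen and Goldberg 2018; Baas et al. 2023), but their cost grows with the time horizon.

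Hardness results are known for richer problems. These include games against nature (Papadimitriou 1985), restless bandits (Papadimitriou and Tsitsiklis 1999), and compound options (Braverman and Pasricha 2014). The closest precedent for our approach is Condon et al. (1997), who used interactive proof systems to show that several stochastic optimization problems are PSPACE-hard to approximate; see also Lusena et al. (2001). In such reductions, the actions of the controller supply the messages of a prover. A Bayesian index problem seems too weak for this purpose, since its only decision is when to stop and its observations are exchangeable.

In this paper, we show that the index of a conditional Lévy process is nevertheless hard to approximate. We use the gamma-Poisson model with several jump sizes and a finite mixture of conjugate priors, so Bayesian updating remains explicit. Let $s$ be the binary length of the data, and let $H=1/(1-\gamma)$. For an unrestricted number of jump sizes, with jump counts observed in each period, our results are as follows.

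| Approximation factor | Complexity |
|---|---|
| $H$ | achieved by the prior mean |
| $2H^{\delta}$, for any fixed $0<\delta<1$ | NP-hard, and within the polynomial hierarchy |
| from $1+1/\mathrm{poly}(s)$ to $2^{s^\alpha}$ | PSPACE-complete |

Thus, unless P = NP, no polynomial-time method improves on the worst-case guarantee of the greedy index by any power of the horizon. The hardness statements also hold when only total rewards are observed, and when the Lévy process is observed continuously. With a single jump size, by contrast, we obtain relative accuracy $\varepsilon$ in time polynomial in $s$ and $1/\varepsilon$. Finally, unless PSPACE equals the polynomial hierarchy PH, stopping rules given by small circuits at listed review times can be forced to lose a factor $2^{s^\alpha}$.

The hard instances have many mixture components and an exponentially long horizon, so our results do not exclude algorithms polynomial in $H$. To our knowledge, they are the first inapproximability results for the index of an alternative with conditionally i.i.d. rewards.

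The proof has two ideas. First, nature proposes the prover's messages at random, and the decision-maker imitates the prover by retiring after a wrong proposal. Second, jumps of different sizes arrive on geometrically separated time scales. This makes exchangeable observations reveal the messages in order, and keeps the cost of each round proportional to the stakes.

## 2 OPTIMAL LEARNING WITH COMPOUND POISSON REWARDS

Section 2.1 describes the learning model for one alternative, which we call an *arm*. Section 2.2 recalls the Gittins index and defines the approximation problem.

### 2.1 Learning with Gamma Mixture Priors

An arm has $d$ distinct jump sizes $y_i>0$. Given the unknown rates $\lambda_i$, the counts $N_t=(N_{t,i})_i$ are independent Poisson processes. The cumulative reward $X_t=\sum_i y_iN_{t,i}$ is a conditional Lévy process, and it interpolates the discrete-time rewards $W^t=X_t-X_{t-1}$. We write
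$$\mu=\sum_i y_i\lambda_i,\qquad m=\mathbb E\mu,$$
and use $|\cdot|$ for the sum of the coordinates of a nonnegative vector.

The prior is a finite mixture of conjugate distributions (Dalal and Hall 1983). With probability $\pi_l$, the rates are independent, and $\lambda_i$ is gamma with shape $a_{li}$ and rate $b_{li}$. The shapes are positive integers. The numbers $\pi_l,b_{li},y_i$ and the discount factor $0<\gamma<1$ are rational. The total binary length of these data is denoted by $s$.

Given the path up to time $t$, with $N_t=n$, the posterior is a mixture of the same form. Its parameters are $a_{li}+n_i$ and $b_{li}+t$, and its weights are proportional to
$$\pi_l\prod_i\frac{\Gamma(a_{li}+n_i)\,b_{li}^{a_{li}}}{\Gamma(a_{li})\,(b_{li}+t)^{a_{li}+n_i}}.\tag{1}$$
Hence the knowledge state $(t,N_t)$ is Markov, and the increments of $N$ follow mixtures of products of negative binomial distributions.

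### 2.2 Review of the Gittins Index

For a stopping time $\tau$, let $A(\tau)$ be the discounted time spent on the arm. In discrete time, $\tau\ge1$ and $A(\tau)=\sum_{0\le t<\tau}\gamma^t$. In continuous time, $\tau>0$ and $A(\tau)=\int_0^\tau e^{-ct}dt$, where $c=1/H$. In both cases,
$$A(\tau)\le\min\{\tau,H\},\qquad A(\infty)=H.\tag{2}$$
Conditioning on $\lambda$ shows that the expected discounted reward is $\mathbb E[\mu A(\tau)]$. The Gittins index is the supremum over $\tau$ of the *yield*
$$Y(\tau)=\frac{\mathbb E[\mu A(\tau)]}{\mathbb E A(\tau)}.\tag{3}$$
Equivalently, it is the smallest constant reward rate $R$ for which immediate retirement is optimal.

We write $G^{tot}$ for the discrete-time index when only $W^1,W^2,\ldots$ are observed, $G$ when $N_1,N_2,\ldots$ are observed, and $G^{cont}$ for the continuous-time index. Stopping times refer to the corresponding natural filtrations on path space. Since $1\le A(\tau)\le H$ in discrete time,
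$$m\le G^{tot}\le G\le Hm.\tag{4}$$
An algorithm *approximates $G$ within a factor $\rho$* if its output lies in $[G/\rho,G]$, and likewise for the other two indices. By (4), the prior mean achieves the factor $H$ in discrete time.

## 3 THE GITTINS INDEX AS AN INTERACTIVE PROOF

Section 3.1 expresses an interactive proof as a formula whose variables are revealed in stages. Section 3.2 converts such a formula into an arm, Section 3.3 bounds its index, and Section 3.4 deduces the hardness theorems.

### 3.1 Staged Formulas

A *staged formula* $\Psi$ is a conjunction of $C$ clauses, each on at most three distinct variables, together with a partition of its $\nu$ variables into nonempty blocks $1,\ldots,r$. Let $x$ be a uniformly random assignment. Below, $V_j$ denotes an event determined by the first $j$ blocks of $x$.

We call $\Psi$ *$p$-reachable* if there are such events for which $V_r$ implies that $x$ satisfies $\Psi$, and
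$$P(V_1\cap\cdots\cap V_j)=p^j,\qquad 1\le j\le r.\tag{5}$$
For $0\le\kappa\le1$, we call $\Psi$ *$(p,\kappa)$-blocked* if there are such events for which $V_r$ contains every satisfying assignment and, with $V_0=\emptyset$,
$$P(V_j\mid\text{blocks }1,\ldots,j-1)\le\begin{cases}p&\text{on }V_{j-1},\\ \kappa p&\text{otherwise.}\end{cases}\tag{6}$$

The next result restates the proof of IP = PSPACE (Lund et al. 1992; Shamir 1992; Shen 1992). It uses the fact that the prover has exactly one correct message in each round, a property called unambiguity by Reingold et al. (2016).

**Proposition 1** Given a closed quantified Boolean formula $\Phi$ of length $n$, one can compute in polynomial time a staged formula $\Psi$ and an integer $L\ge3$ with the following properties, where $p=2^{-L}$. If $\Phi$ is true, then $\Psi$ is $p$-reachable. If $\Phi$ is false, then $\Psi$ is $(p,\kappa)$-blocked with $\kappa\le\mathrm{poly}(n)\,4^{-n}$.

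*Proof.* Choose $\ell\in[2n,6n]$ of the form $2\cdot3^k$. Let $\mathbb F$ be the field with $2^\ell$ elements, represented using the irreducible polynomial $z^\ell+z^{\ell/2}+1$ (van Lint 1999).

Shen (1992) constructs multivariate polynomials $F_0,\ldots,F_{r-1}$ of degree at most $D$ in each variable, with $r,D\le\mathrm{poly}(n)$, that have three properties. First, $F_{r-1}$ can be evaluated in polynomial time. Second, $F_0$ is the constant 1 if $\Phi$ is true, and 0 otherwise. Third, $F_{j-1}$ is obtained from $F_j$ by an explicitly given operation on one variable $z$. Writing $F^0,F^1$ for $F_j$ with $z=0,1$, this operation is one of
$$F^0F^1,\qquad 1-(1-F^0)(1-F^1),\qquad(1-z)F^0+zF^1.$$
The construction is valid over any field.

The protocol maintains a claim $F_j(e_j)=v_j$, starting from $e_0=0$ and $v_0=1$. In round $j=1,\ldots,r-1$, the message is a univariate polynomial $q_j$ over $\mathbb F$ of degree at most $D$. Test $j$ checks that the $j$th operation, applied to $q_j(0)$ and $q_j(1)$ with $z$ taken from $e_{j-1}$, gives $v_{j-1}$. A challenge $g_j\in\mathbb F$ then replaces the $z$-coordinate of $e_{j-1}$ to form $e_j$, and we set $v_j=q_j(g_j)$. A final test checks the last claim directly. Let $q_j^*$ be $F_j$ as a function of $z$, with the other coordinates taken from $e_{j-1}$.

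Block 1 encodes $q_1$, and block $j$ encodes $(g_{j-1},q_j)$ for $1<j<r$. Block $r$ encodes $g_{r-1}$ and the gate values of a Boolean circuit that performs all the tests. Add padding so that every block has exactly $L$ bits besides its challenge. The clauses of $\Psi$ require correct gate values, acceptance, and zero padding. For $j<r$, let $V_j$ be the event that tests $1,\ldots,j$ pass, the padding so far is zero, and $q_j=q_j^*$. Let $V_r$ be the event that $\Psi$ holds.

Fix the first $j-1$ blocks and, if $j>1$, the challenge $g_{j-1}$. At most one choice of the remaining $L$ bits of block $j$ gives $V_j$. Such a choice exists exactly when the earlier tests pass, the earlier padding is zero, and $F_{j-1}(e_{j-1})=v_{j-1}$.

For $j=1$, this condition says that $\Phi$ is true. For $j>1$, the last equality says that $q_{j-1}^*(g_{j-1})=q_{j-1}(g_{j-1})$. On $V_{j-1}$ it holds for every challenge, so $V_j$ has conditional probability exactly $p$. Off $V_{j-1}$, either a test or padding bit has already failed, or the two polynomials differ and agree at no more than $D$ points. This gives (5) when $\Phi$ is true, and (6) with $\kappa=\min\{1,D2^{-\ell}\}$ when it is false. ∎

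### 3.2 Construction of the Arm

Fix a staged formula, and let $p\le1/8$ and $w\le1/2$ be powers of $1/2$. Define
$$Z=\nu+C+\log_2\frac1{wp^r},\qquad H=\frac{Z^9}{wp^r},\qquad\gamma=1-\frac1H,$$
$$U=Z^2,\qquad\eta=Z^{-2},\qquad K=Z^6,\qquad Q=2^{Z^2}.$$
We assume throughout that $Z$ exceeds a sufficiently large absolute constant. A quantity is *negligible* if it is $O(e^{-aZ^2})$, with absolute constants and $a>0$. It stays negligible when multiplied by $2^{O(Z)}$, and in particular by $H$, $1/w$ or $p^{-r}$.

Each variable $i=1,\ldots,\nu$ is assigned a *signal* jump of size $y_i=Q^{-i}$. If $i$ belongs to block $j$, we write its rate as $\lambda_i=p^{j-1}u_i$. There is also a *jackpot* jump of size $y_0=H$ and rate $\lambda_0$. Thus
$$H\lambda_0\le\mu\le H\lambda_0+|u|/Q.\tag{7}$$

In the rest of Section 3, $P$ and $E$ refer to a reference model in which the $u_i$ are independent standard exponentials. Let $\Omega_0=\{\max_iu_i\le U\}$, whose complement has negligible probability. Let $h$ be the median of $u_i$ given $\Omega_0$, so that $|h-\ln2|\le e^{-U}$. Set $x_i=1\{u_i>h\}$. Given $\Omega_0$, the assignment $x$ is uniform.

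Choose an integer $k_0$ with $|k_0-K\ln2|\le1$, so that $|k_0-Kh|\le2$, and put
$$\varphi_0(v)=\sum_{k=0}^{k_0}e^{-Kv}\frac{(Kv)^k}{k!},\qquad\varphi_1(v)=\sum_{k=k_0+1}^{2KU}e^{-Kv}\frac{(Kv)^k}{k!}.$$
For a variable $i$ in a clause $\mathcal C$, let $f(\mathcal C,i)\in\{0,1\}$ be the value that falsifies its literal. The function
$$B(u)=\sum_{\mathcal C}\prod_{i\in\mathcal C}\varphi_{f(\mathcal C,i)}(u_i)$$
is a smoothed count of violated clauses. It satisfies $0\le B\le C$ and has two further properties.

**(B1)** If $u\in\Omega_0$ and $x$ violates $\Psi$, then $B(u)\ge1/27$.

Indeed, $\varphi_0(h)\to1/2$ as $Z\to\infty$ by the central limit theorem. A Poisson variable with mean at most $KU$ exceeds $2KU$ with negligible probability. By stochastic monotonicity, $\varphi_0\ge1/3$ on $[0,h]$ and $\varphi_1\ge1/3$ on $(h,U]$. Apply these bounds to a violated clause.

**(B2)** If $x$ satisfies $\Psi$ and $|u_i-h|\ge\eta$ for all $i$, then $B(u)$ is negligible.

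Indeed, every clause has a true literal, and the corresponding factor is $e^{-\Omega(\eta^2K)}$ by the Chernoff bound. Here $\eta^2K=Z^2$.

The prior is the normalized sum of two measures, in which $\xi$ is a standard exponential independent of $u$:

- In the *good* part, $u$ has measure $w\,P(du)$ and $H\lambda_0=\xi$.
- In the *bad* part, $u$ has measure $B(u)P(du)$ and $H\lambda_0=w\xi$.

The function $e^{-v}e^{-Kv}(Kv)^k/k!$ equals $K^k/(K+1)^{k+1}$ times the gamma density with shape $k+1$ and rate $K+1$. Expanding $B$ therefore exhibits the prior as a mixture of at most $1+C(2KU+1)^3$ products of gamma distributions, with integer shapes and rational data. The arm can be written down in time polynomial in $Z$. The normalizing constant cancels in (3), so we omit it below.

### 3.3 Bounds on the Index

**Proposition 2** If $\Psi$ is $p$-reachable, then $G^{tot}$, $G$ and $G^{cont}$ are all at least $1/2$.

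*Proof.* Let $t_j=Kp^{1-j}$. Given $u$, the count $N_{t_j,i}$ of a signal $i$ in block $j$ is Poisson with mean $Ku_i$. Define its *reading* to be 0 if this count is at most $K(h-2\eta)$, to be 1 if it is at least $K(h+2\eta)$, and to be undefined otherwise.

Consider the rule $\tau$ that stops at $t_j$ unless all readings in blocks $1,\ldots,j$ are defined and belong to $V_j$. If it passes $t_r$, it never stops. The rule takes the signal counts in each period to be the base-$Q$ digits of the fractional part of that period's reward. These digits are correct if fewer than $Q$ signals arrive by time $t_r$. The rule is admissible under all three observation schemes. Since $H$ is an integer, jackpots do not affect it.

Let $\mathcal M$ be the event that at least one of the following occurs:

- $u\notin\Omega_0$;
- at least $Q$ signals arrive by time $t_r$;
- some reading is 0 while $u_i>h-\eta$, or is 1 while $u_i<h+\eta$.

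The second event has probability at most $\nu t_r/Q$, and the Chernoff bound applies to the third. Hence $P(\mathcal M)$ is negligible.

Given $\Omega_0$ and $x$, each $u_i$ has density at most 3 and lies on a specified side of $h$. With conditional probability at least $1-9\nu\eta$, we therefore have $|u_i-h|\ge3\eta$ for all $i$. In that case, all readings are defined and equal to $x$, except with negligible probability. By (5), $P(\tau=\infty)\ge p^r/2$, so (2) gives
$$w\,EA(\tau)\ge wHp^r/2=Z^9/2.\tag{8}$$

Next, we bound $E[B(u)A(\tau)]$. The contribution of $\mathcal M$ is at most $CHP(\mathcal M)$, which is negligible. Off $\mathcal M$, the event $\tau=\infty$ implies the hypothesis of (B2), so its contribution is also negligible. Off $\mathcal M$, the event $\tau=t_j$ requires $x\in V_1\cap\cdots\cap V_{j-1}$, and so contributes at most $Ct_jp^{j-1}=CK$. Consequently,
$$E[B(u)A(\tau)]\le rCK+1\le Z^8+1\le Z^9/2.$$
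Combining this with (7) and (8),
$$Y(\tau)\ge\frac{w\,EA(\tau)}{w\,EA(\tau)+E[B(u)A(\tau)]}\ge\frac12.\qquad∎$$

**Proposition 3** If $\Psi$ is $(p,\kappa)$-blocked with $\kappa\le wZ^{-14}$, then $G^{tot}$, $G$ and $G^{cont}$ are all at most $500w$.

*Proof.* The yield of a discrete-time rule equals its continuous-time yield at discount rate $-\ln\gamma\in[1/H,2/H]$. It thus suffices to bound the yield of every continuous-time stopping time $\tau$, at every rate $c\in[1/H,2/H]$.

*Step 1: Removing the jackpots.* Let $\tau_0$ be the result of applying $\tau$ to the path with all jackpots deleted, and put $T(u)=E[A(\tau_0)\mid u]$. If $\sigma$ is the first jackpot time, then $\tau\wedge\sigma=\tau_0\wedge\sigma$. Therefore
$$A(\tau_0\wedge\sigma)\le A(\tau)\le A(\tau_0)+c^{-1}e^{-c\sigma}1\{\sigma\le\tau_0\}.$$
Given $\lambda$, the time $\sigma$ is exponential with rate $\lambda_0$ and independent of $\tau_0$. Integrating over $\sigma$ gives
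$$\frac{T(u)}{1+\lambda_0/c}\le\mathbb E[A(\tau)\mid\lambda]\le(1+\lambda_0/c)\,T(u).\tag{9}$$
In both parts of the prior, $\lambda_0/c\le\xi$.

*Step 2: Controlling rare values of $u$.* Nothing is observed before the first signal time $\sigma'$. Hence $\tau_0\wedge\sigma'=t_*\wedge\sigma'$ for a constant $t_*\in(0,\infty]$. The total signal rate is at most $|u|$, and $c\le1$, so
$$cT(u)=1-E[e^{-c\tau_0}\mid u]\le1-e^{-(1+|u|)t_*}\le(1+|u|)(1-e^{-t_*}).$$
On the other hand, Jensen's inequality gives
$$ET\ge E\int_0^{t_*}e^{-(1+|u|)t}dt\ge\int_0^{t_*}e^{-(1+\nu)t}dt\ge\frac{1-e^{-t_*}}{1+\nu}.$$
Thus $T(u)\le H(1+\nu)(1+|u|)\,ET$. By the Cauchy–Schwarz inequality, uniformly in $\tau$,
$$\frac{E[T1_{\Omega_0^c}]}{ET}\quad\text{and}\quad\frac{E[|u|T]}{Q\,ET}\quad\text{are negligible.}\tag{10}$$

*Step 3: No rule concentrates on satisfying assignments.* Write $P_0,E_0$ for the reference model conditioned on $\Omega_0$. Let $\zeta$ be an independent exponential time with rate $c$, and set $\tau'=\tau_0\wedge\zeta$. Then $T(u)=E_0[\tau'\mid u]$ on $\Omega_0$.

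Generate signal $i$ in block $j$ from its own Poisson clock of rate $Up^{j-1}$. Each ring carries an independent uniform mark in $[0,U]$, and produces a jump if the mark is at most $u_i$. The clocks and marks are independent of $u$.

Let $\sigma_j$ be the first ring of any clock in blocks $j,\ldots,r$. Then $\sigma_1\le\cdots\le\sigma_r$, and $\sigma_j$ is exponential with some rate $\Lambda_j\le\nu Up^{j-1}$. The events $D_j=\{\tau'\ge\sigma_j\}$ decrease in $j$. Consider the filtration that knows $u$ and $\zeta$ from the start and observes the marked clocks over time. In it, $\tau'$ is a stopping time and $1\{\sigma_j\le t\}-\Lambda_j(t\wedge\sigma_j)$ is a uniformly integrable martingale. Hence
$$P_0(D_j)=\Lambda_jE_0[\tau'\wedge\sigma_j]\le\nu Up^{j-1}E_0\tau'.\tag{11}$$

Let $\mathcal G_j$ be generated by $\zeta$, the entire marked clocks, and the $u_i$ in blocks $1,\ldots,j$. No signal from blocks $j,\ldots,r$ occurs before $\sigma_j$. Thus $\tau'\wedge\sigma_j$ and $D_j$ are $\mathcal G_{j-1}$-measurable, whereas block $j$ of $x$ is uniform and independent of $\mathcal G_{j-1}$. Put $\psi_j=P_0(D_j\cap V_j)$ and $\psi_0=0$. By (6) and (11),
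$$\psi_j\le pP_0(D_j\cap V_{j-1})+\kappa pP_0(D_j)\le p\psi_{j-1}+\kappa\nu Up^jE_0\tau'.$$
By induction, $\psi_r\le\kappa r\nu Up^rE_0\tau'$.

Now $\tau'\le(\tau'\wedge\sigma_r)+(\zeta-\sigma_r)1_{D_r}$. Applying (6) to the first term and the memoryless property of $\zeta$ to the second, we obtain
$$E_0[\tau'1_{V_r}]\le pE_0\tau'+\frac{\psi_r}{c}\le\left(p+\frac{\kappa Z^{13}}w\right)E_0\tau'\le\frac14E_0\tau'.\tag{12}$$

*Step 4: Bounding the yield.* Off $V_r$, the assignment violates $\Psi$. By (B1), (12) and (10),
$$E[BT]\ge\frac1{27}\cdot\frac34E[T1_{\Omega_0}]\ge\frac{ET}{54}.$$
By (9) and Jensen's inequality, the bad part alone contributes at least $E[BT]/2$ to the denominator of (3). Since $\xi(1+\xi)$ has mean 3, inequalities (7), (9) and (10) bound the numerator by
$$3wET+3wE[BT]+\frac{2(w+C)}QE[|u|T]\le4wET+3wE[BT]\le219\,wE[BT].$$
Therefore $Y(\tau)\le438w$. ∎

### 3.4 Hardness of Approximation

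The following theorems concern the arms of Section 2.1, with the number of jump sizes and the number of mixture components unrestricted.

**Theorem 1** There is a polynomial-time map from closed quantified Boolean formulas of sufficiently large length $n$ to arms such that $G^{tot}$, $G$ and $G^{cont}$ are all at least $1/2$ if the formula is true, and all at most $500\cdot2^{-n}$ if it is false. Consequently, for some constant $\alpha>0$, approximating any of these indices within a factor $2^{s^\alpha}$ is PSPACE-hard.

*Proof.* Apply Section 3.2 to the staged formula of Proposition 1, with $w=2^{-n}$. Then $n\le Z\le\mathrm{poly}(n)$, so $\kappa\le wZ^{-14}$ for large $n$. Propositions 2 and 3 give the two bounds. Since $s\le\mathrm{poly}(n)$, we can choose $\alpha$ so that $s^\alpha\le n/2$ for large $n$. An approximation within $2^{s^\alpha}$ then decides whether the formula is true, which is a PSPACE-complete problem. ∎

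**Theorem 2** For every fixed $0<\delta<1$, approximating any of $G^{tot}$, $G$ and $G^{cont}$ within a factor $H^{1-\delta}$ is NP-hard.

*Proof.* Regard a 3-SAT instance with $\nu\ge3$ variables and $C$ clauses as a staged formula with $r=1$, and take $p=2^{-\nu}$. If it is satisfiable, letting $V_1$ consist of one satisfying assignment shows that it is $p$-reachable. Otherwise, $V_1=\emptyset$ shows that it is $(p,0)$-blocked.

Take $w=2^{-(\nu+C)^2}$. Then $H=Z^92^\nu/w=w^{-1-o(1)}$ as $\nu+C\to\infty$. The bounds in Propositions 2 and 3 differ by the factor $1/(1000w)=H^{1-o(1)}$, which eventually exceeds $H^{1-\delta}$. ∎

By (4), the exponent in Theorem 2 is best possible in discrete time. In continuous time, multiplying all rates by $c_0H$ and dividing all jump sizes by $c_0H$ gives an arm with the same index at discount rate $c_0$. Theorem 1 therefore holds for the Lévy model at *every fixed rational discount rate* $c_0>0$.

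Theorem 1 also limits the use of offline computation. Unless PSPACE has polynomial-size circuits, no polynomial-size circuit in the belief parameters and $\gamma$ approximates the index within $2^{s^\alpha}$ over this class, however much time is spent fitting it.

## 4 ALGORITHMS AND IMPLEMENTABLE POLICIES

We now consider the index $G$ and show where the hardness ends. Two standard tools are used.

First, the weights (1), posterior means and transition probabilities can be computed to $k$ significant bits, in floating point, in time polynomial in $k$, $s$ and the binary lengths of the times and counts. They are ratios of short sums of positive terms, whose logarithms can be evaluated by Stirling's series (Brent and Zimmermann 2010).

Second, we use the approximate counting theorem of Stockmeyer (1985). Suppose that each term in a sum of $2^{\mathrm{poly}}$ nonnegative integers is computable in polynomial time with an oracle $\mathcal O$. Then the sum can be approximated within a factor $1+1/\mathrm{poly}$ in deterministic polynomial time with an oracle in $\Sigma_2^{\mathcal O}$.

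### 4.1 A Stable Recursion on a Geometric Grid

Fix rational $\beta>1$ and $0<\varepsilon\le1/10$. Define a new sequence of times by $t_0=0$ and $t_{j+1}=\lfloor\beta(t_j+1)\rfloor$, so that $t_j+1\ge\beta^j$. Let $J$ be the first index with $t_J\ge H^2/\varepsilon$. Set
$$\theta=\frac\varepsilon J,\qquad\bar n=\left\lceil\frac{Ht_J\,\mathbb E[\mu|\lambda|]}{\varepsilon m}\right\rceil,\qquad\omega_j=\sum_{t_j\le t<t_{j+1}}\gamma^t.$$
Let $m_j(n)=\mathbb E[\mu\mid N_{t_j}=n]$, and let $P_j$ be the transition kernel from $N_{t_j}$ to $N_{t_{j+1}}$.

For a retirement reward $R>0$, call nonnegative functions $f_0,\ldots,f_J$ an *approximate solution* if $f_J=0$ and, with $g_j=\omega_jm_j+P_jf_{j+1}$,
$$f_j(n)\le(g_j(n)-\omega_jR)^+\qquad\text{for all }n,\tag{13}$$
$$f_j(n)\ge(1-\theta)g_j(n)-\omega_jR-\theta R\qquad\text{for }|n|\le\bar n.\tag{14}$$

**Proposition 4** Take an approximate solution for each $R=m(1+\varepsilon)^k\le Hm$, $k\ge0$. Output the largest $R$ for which $f_0(0)>0$, or $m$ if there is none. The output approximates $G$ within a factor $\beta(1+7\varepsilon)$.

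*Proof.* Suppose that $f_0(0)>0$, and let $\tau$ be the first $t_j$ with $f_j(N_{t_j})=0$. Iterating (13) gives $0<f_0(0)\le\mathbb E[(\mu-R)A(\tau)]$. Hence $G\ge Y(\tau)>R$, and the output is at most $G$.

Conversely, take any $\tau\ge1$ and round it up to the grid. This multiplies $\tau$ by at most $\beta$, and by concavity the same holds for $A(\tau)$. Next, force the rule to stop by $t_J$, and at any grid time with $|N_{t_j}|>\bar n$. Call the result $\bar\tau$. The two truncations lose expected reward at most
$$\gamma^{t_J}Hm+H\,\mathbb E[\mu1\{|N_{t_J}|>\bar n\}]\le2\varepsilon m,$$
by $\gamma^t\le H/t$ and Markov's inequality. Since $\mathbb E[\mu A(\tau)]\ge m$, we have $Y(\bar\tau)\ge(1-2\varepsilon)Y(\tau)/\beta$.

Iterate (14) up to $\bar\tau$. Using $f_j\ge0$, $(1-\theta)^J\ge1-\varepsilon$ and $A(\bar\tau)\ge1$, we obtain
$$f_0(0)\ge(1-\varepsilon)\mathbb E[\mu A(\bar\tau)]-(1+\varepsilon)R\,\mathbb EA(\bar\tau).$$
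Thus $f_0(0)=0$ implies
$$G\le\frac{\beta(1+\varepsilon)}{(1-\varepsilon)(1-2\varepsilon)}R.$$
The value $1+\varepsilon$ times the output either has $f_0(0)=0$ or exceeds $Hm\ge G$. The claim follows because $(1+\varepsilon)^2/[(1-\varepsilon)(1-2\varepsilon)]\le1+7\varepsilon$. ∎

**Theorem 3** For the arms of Section 2.1, the index $G$ can be approximated as follows.

(a) Within a factor $1+\varepsilon$, in space polynomial in $s$ and $1/\varepsilon$.

(b) Within a factor $2H^\delta$, for any fixed $0<\delta<1$, in polynomial time with an oracle in PH.

(c) If $d=1$, within a factor $1+\varepsilon$, in deterministic time polynomial in $s$ and $1/\varepsilon$.

*Proof.* For (a) and (c), replace $\varepsilon\le1$ by $\varepsilon/10$ and take $\beta=1+\varepsilon$. Then $J$ is polynomial. For (b), we may decrease $\delta$ to make it rational. Take $\varepsilon=1/25$ and $\beta\in[1.2H^\delta,1.5H^\delta]$. Then $J$ is bounded by a constant depending on $\delta$.

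By Proposition 4, it suffices to compute approximate solutions. By (13), $f_j$ and $g_j$ are at most $Hm_j$, which is $2^{\mathrm{poly}}$ when $|n|\le\bar n$. We round $g_j$ down and $\omega_jR$ up. Polynomially many bits keep the total additive error in each evaluation below $\theta R$, as (14) permits.

(a) Set $f_j(n)=0$ for $|n|>\bar n$. Each $g_j(n)$ is then a sum of $2^{\mathrm{poly}}$ nonnegative terms. Define $f_j$ by the rounded right side of (13), and evaluate it depth-first. The depth and the space used at each level are polynomial.

(b) Use the same recursion, but approximate each sum from below, to relative error $\theta$, by Stockmeyer's theorem. The procedure is deterministic, so it defines functions satisfying (13) and (14). Each step raises the oracle by a bounded number of levels of the hierarchy, and the number of steps is bounded.

(c) We use step-function approximations in the manner of Halman et al. (2009). Let $g$ be nondecreasing on an integer interval of length $2^{\mathrm{poly}}$, with values in $[0,2^{\mathrm{poly}}]$. Suppose that we can compute $\hat g$ with $(1-\theta')g-\chi\le\hat g\le g$, where $1/\theta'$ and $\log(1/\chi)$ are polynomial.

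For each level $v=\chi(1+\theta')^k$ up to the bound on $g$, bisection finds $n_v$ with $\hat g(n_v-1)<v\le\hat g(n_v)$. Here $\hat g$ is taken to be $-\infty$ to the left of the interval and $+\infty$ to its right, and it need not be monotone. If $n\ge n_v$, then $g(n)\ge v$. If $n<n_v$, then $(1-\theta')g(n)-\chi<v$. Hence the function $\tilde g(n)=\max(\{0\}\cup\{v:n_v\le n\})$ is nondecreasing, has polynomially many steps, and satisfies
$$(1-2\theta')g-2\chi\le\tilde g\le g.\tag{15}$$

When $d=1$, the posterior of $\lambda$ increases with $n$ in likelihood ratio order. Therefore $m_j$ is nondecreasing, and $P_j$ preserves nondecreasing functions. If $f_{j+1}$ is a nondecreasing step function, then $g_j$ is nondecreasing. Apply (15) to $g_j$ on $[0,\bar n]$, with $\theta'=\theta/2$ and $\chi=\theta R/4$. Put $f_j=(\tilde g_j-\omega_jR)^+$, rounded as above and extended as a constant beyond $\bar n$. This gives (14), and monotonicity gives (13) for all $n$. The bound on the number of steps is the same at every stage.

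It remains to compute $\hat g_j(n)$. The kernel $P_j(n,\cdot)$ is a mixture of at most $s$ shifted negative binomial distributions. Truncate each at $2^{\mathrm{poly}}$ using Markov's inequality. Each mass function is monotone on either side of an explicit mode, so (15) replaces it by a step function. Its product with $f_{j+1}$ can then be summed exactly in polynomial time. Choosing the additive tolerances exponentially small gives the required accuracy. ∎

Theorems 1–3 establish the table in Section 1. In particular, the PSPACE-hardness for $G$ cannot be extended to the factor $2H^\delta$ unless PSPACE = PH. Part (c) covers the ordinary gamma-Poisson model with any of our mixture priors, where $G=G^{tot}$. Its running time is polynomial in $\log H$, so a long horizon alone does not make the index hard to approximate.

### 4.2 Policies with Short Descriptions

One might hope to act well without estimating the index. Suppose that there is an unlimited supply of independent copies of an arm. Run a rule $\tau$ on one copy, and move to a fresh copy whenever it stops. The total discounted reward $v$ satisfies $v=\mathbb E[\mu A(\tau)]+v\,\mathbb E\gamma^\tau$, so $v=HY(\tau)$.

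A *review rule* consists of a list of integer times $1\le t_1<\cdots<t_J$, a cap $\bar n$, and a Boolean circuit for each $j<J$. At time $t_j$, the rule stops if $|N_{t_j}|>\bar n$. Otherwise, the $j$th circuit reads $N_{t_1},\ldots,N_{t_j}$ and decides whether to stop. The rule always stops by $t_J$. Its size is the binary length of this description.

The proofs of Proposition 4 and Theorem 3(a) show that review rules of unrestricted size earn arbitrarily close to $HG$, using a number of reviews polynomial in $s$ and the inverse accuracy. Restricting the size of the circuits changes this.

**Theorem 4** Let $\alpha$ be as in the proof of Theorem 1. Unless PSPACE = PH, for every polynomial $q$ there are infinitely many arms on which every review rule of size at most $q(s)$ satisfies $Y(\tau)\le2^{-s^\alpha}G$.

*Proof.* Suppose that the conclusion fails for some $q$, and consider the arms of Theorem 1 for large $n$. If the formula is true, some review rule of size at most $q(s)$ has yield greater than $2^{-n/2-1}$. If it is false, every rule has yield at most $500\cdot2^{-n}$.

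For a given rule of this size, the numerator and denominator of (3) are sums of nonnegative terms over $2^{\mathrm{poly}(s)}$ histories at the review times. Each term can be computed to exponentially small error in polynomial time, and the two sums are at least $m$ and 1, respectively. Stockmeyer's theorem thus approximates the yield within a factor 2 using a $\Sigma_2$ oracle. Guessing the rule and checking its yield decides the formula in $\Sigma_3$. Hence PSPACE = PH. ∎

## 5 CONCLUSION

For compound Poisson rewards with gamma mixture priors and binary data, the Gittins index is PSPACE-hard to approximate within a factor $2^{s^\alpha}$, even though Bayesian updating is explicit and the only decision is when to stop. In discrete time, the prior mean already achieves the best power of the horizon that polynomial time allows, unless P = NP. Lévy interpolation removes neither obstacle. Polynomial-time approximations must therefore use further structure, as our scheme for a single jump size does.

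Three questions remain open here. We do not know whether that scheme extends to every fixed number of jump sizes, or to arbitrarily many jump sizes with independent gamma priors. Our upper bounds also assume discrete time and observed jump counts, and we have not shown that $G^{tot}$ or $G^{cont}$ can always be approximated in polynomial space.
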